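\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{D_{TV}}

\title{The Flat Face of Adversarial Risk:\\ Half-Spaces Are Nearly Optimal in Every Product Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal adversarial risk in binary classification is given by an optimal transport cost, but the classifier that attains it is known for few distributions. We show that when the features are independent given the label, thresholding an additive score is nearly optimal. The underlying result is an isoperimetric theorem for two arbitrary product measures on $n$ coordinates and an arbitrary additive cost with terms in $[0,1]$. Any two sets at distance $r$ can be replaced by two half-spaces of at least the same probabilities at distance $r-O(\sqrt{r\log n})$, and this loss is of optimal order. The one exception is a set that is superpolynomially small together with its neighborhood, where we lose an explicit factor in the probabilities instead. As consequences, we obtain a Neyman--Pearson lemma for $\ell_p$ adversaries and a two-sided form of Marton's transport bound. We also show that Huber's clipped likelihood ratio test is optimal under adaptive contamination, up to a lower-order change in the number of corrupted samples.
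\end{abstract}

\section{Introduction}

Without an adversary, classification with independent features is solved by the Neyman--Pearson lemma. One adds the log-likelihood ratios of the features and compares the sum with a threshold. An adversary who sees the whole input and shares one budget among its coordinates destroys this argument, because the perturbed features are no longer independent.

Pydi and Jog \cite{PJ22} showed that the game against such an adversary has a value, which they expressed through a generalized Strassen theorem. They also showed that the measure of a set expansion is a $2$-alternating capacity, and deduced that the game has a pure equilibrium in Euclidean space. These results leave the shape of the optimal classifier undetermined. Their paper ends by suggesting that worst-case distributions might lead to robust algorithms, and by pointing to excess-cost optimal transport as an application. Here we determine the shape of nearly optimal classifiers for product distributions.

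The question is an isoperimetric one. A robust classifier amounts to two large sets, one for each label, that are far apart. For a single measure this is the isoperimetric problem in a product space. It has been solved exactly for special factors, while for general factors the known results concern exponential rates. Our contributions are as follows:

\begin{itemize}
\item \textbf{Half-spaces are nearly extremal in every product space:} Two sets at distance $r$, with probabilities $\alpha$ and $\beta$ under two product measures, can be replaced by half-spaces with at least the same probabilities at distance
\[
r-20\sqrt{r\log\frac{32n}{1-|\alpha-\beta|}}.
\]
The factors need not be finite or identical, and the cost need not be a metric. A loss of order $\sqrt{r\log n}$ is necessary already for the Hamming distance on $\{0,1\}^n$. These results are in Section~\ref{sec:main}.

\item \textbf{Very small sets:} The bound above weakens when a set and its neighborhood are both extremely small. In that regime we show that half-spaces are optimal up to $6\sqrt r$ in the distance and, for probabilities no smaller than $e^{-\mathrm{poly}(n)}$, a polynomial factor in the probabilities. Earlier theorems lose $o(n)$ and $e^{o(n)}$. This result is in Section~\ref{sec:rare}.

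\item \textbf{A Neyman--Pearson lemma for adversaries:} Against $\ell_p$ attacks on bounded features, an additive classifier matches both error probabilities of any classifier at a slightly smaller radius. The same holds for the risk, at every radius, when no single feature is very informative. When $k$ samples are replaced adaptively, Huber's test is optimal up to $O(\sqrt{k\log n})$ replacements. These results are in Section~\ref{sec:risk}.
\end{itemize}

Section~\ref{sec:prelim} collects preliminaries, Section~\ref{sec:related} discusses related work, and Section~\ref{sec:discussion} lists what remains open. The longer proofs are in the appendices.

\paragraph{Notation:} We write $D(\cdot\|\cdot)$ for relative entropy, $\TV$ for total variation distance, and $\Phi$ for the standard normal distribution function. Logarithms are natural. The oscillation of a function is its supremum minus its infimum. All sets are universally measurable.

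\section{Preliminaries}\label{sec:prelim}

\subsection{Product Spaces and Half-Spaces}

Let $\cX=\prod_{i=1}^n\cX_i$ and $\cY=\prod_{i=1}^n\cY_i$ be products of Polish spaces, with product probability measures $P=\bigotimes P_i$ and $Q=\bigotimes Q_i$. Let $c_i:\cX_i\times\cY_i\to[0,1]$ be lower semicontinuous, and put
\[
c(x,y)=\sum_{i=1}^nc_i(x_i,y_i),\qquad c(A,B)=\inf_{x\in A,\,y\in B}c(x,y).
\]

\begin{definition}[Half-spaces and potentials]
A function $F(x)=\sum_if_i(x_i)$ with bounded Borel summands is \emph{additive}, and a set $\{F\ge u\}$ is a \emph{half-space}. Additive functions $F=\sum f_i$ on $\cX$ and $G=\sum g_i$ on $\cY$ are \emph{potentials} if all summands have oscillation at most $1$ and $f_i(x_i)+g_i(y_i)\le c_i(x_i,y_i)$ everywhere.
\end{definition}

Potentials certify a distance: $c(\{F\ge u\},\{G\ge v\})\ge u+v$. The next lemma lets us repair a small deficit of probability by lowering a threshold.

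\begin{lemma}\label{lem:expand}
Let $\mu$ be a product measure, and let $F$ be additive with summands of oscillation at most $1$. Then $\mu(F\ge u-1)\ge\psi(\mu(F\ge u))$, where $\psi(z)=z+z(1-z)/n$. The function $\psi$ is increasing and $2$-Lipschitz on $[0,1]$.
\end{lemma}

Given $L\ge\log32$ and $r>400L$, we use throughout the abbreviations
\begin{equation}\label{eq:par}
t=\sqrt{rL},\qquad \theta=\frac tr=\frac Lt,\qquad \delta=e^{-L}.
\end{equation}
Note that $\theta<1/20$ and $t>60$.

\begin{lemma}\label{lem:conc}
Let $U_1,\dots,U_n\in[0,1]$ be adapted to a filtration $(\cF_i)$, and let $m=\sum_i\E[U_i\mid\cF_{i-1}]$. Each of the inequalities $\sum U_i\le(1+\theta)m+t$ and $\sum U_i\ge(1-\theta)m-t$ fails with probability at most $\delta$.
\end{lemma}

\subsection{Optimal Transport}\label{sec:ot}

In this subsection the factors are finite. Let $W_i(\mu_i,\nu_i)$ be the least expected value of $c_i$ over couplings of $\mu_i$ and $\nu_i$. It is jointly convex, and $1$-Lipschitz in each argument for $\TV$. For product measures put $W(\mu,\nu)=\sum_iW_i(\mu_i,\nu_i)$. Kantorovich duality \cite{Vil03} gives
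\begin{equation}\label{eq:kant}
W(\mu,\nu)=\max_{\text{potentials }(F,G)}\ \E_\mu F+\E_\nu G.
\end{equation}
Indeed, $c_i$-conjugate functions have oscillation at most $1$. After a shift they satisfy $|f_i|,|g_i|\le1$, so the maximum may be taken over a compact convex set. We call a maximizer \emph{optimal} for $(\mu,\nu)$. It satisfies $F(X)+G(Y)=c(X,Y)$ almost surely under any product of optimal couplings. This identity ties the quantiles of $F$ to those of $G$.

\begin{lemma}\label{lem:quant}
Let $(F,G)$ be optimal for the product measures $(\mu,\nu)$, and let $\omega\in(0,1)$ satisfy $\omega(1-\omega)\ge4n\delta$. Then there are $u,v$ with $u+v=(1-\theta)W(\mu,\nu)-t-2$ such that
\[
\mu(F\ge u)\ge\omega+2\delta,\qquad \nu(G\ge v)\ge1-\omega+2\delta.
\]
\end{lemma}

Lemmas~\ref{lem:expand}--\ref{lem:quant} are proved in Appendix~\ref{app:prelim}.

\section{Adversarial Risk and Isoperimetry: Definitions and Related Work}\label{sec:related}

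\subsection{Binary Classification}

Let $P$ and $Q$ be the distributions on $\R^n$ of the labels $1$ and $0$, with priors in the ratio $1:T$, where $T\ge1$. A classifier is a Borel set $E$ on which the label $1$ is predicted. Write $E^{\oplus\epsilon}$ for the union of the closed $\ell_p$ balls of radius $\epsilon$ centered in $E$. This set is universally measurable \cite{PJ22}. The errors and the adversarial risk of $E$ are
\[
e_0=Q(E^{\oplus\epsilon}),\qquad e_1=P((E^c)^{\oplus\epsilon}),\qquad R_\epsilon(E)=\frac{Te_0+e_1}{T+1},
\]
and $R^*_\epsilon=\inf_ER_\epsilon(E)$. The \emph{safe sets} of $E$ are the set $A$ of inputs that the adversary cannot move out of $E$, and the set $B$ of inputs that it cannot move into $E$. Thus $P(A)=1-e_1$ and $Q(B)=1-e_0$. By considering midpoints, $\|x-y\|_p>2\epsilon$ for all $x\in A$ and $y\in B$.

The transport formulas for $R^*_\epsilon$ are due to \cite{BCM19,PJ21,PJ22}. They have been evaluated for Gaussians with a common covariance and for several univariate families. For independent samples from a finite alphabet, error exponents are studied in \cite{BT16}. Yu \cite{Yu19} proves a large deviation theorem for Strassen's problem with identical factors, and moderate deviation and central limit theorems for finite alphabets. Huber \cite{Hub65} proved that the clipped likelihood ratio test is minimax when the \emph{distribution} is contaminated, and \cite{HS73} extended his result to $2$-alternating capacities. Vallinayagam, Pensia and Jog \cite{VPJ26} show that clipped tests also work against adaptive contamination, at the price of constant factors in the contamination level and sample size.

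\subsection{Isoperimetry in Product Spaces}

For $P=Q$, the largest distance between sets of given probabilities describes the concentration of measure. It also governs the error-region version of adversarial risk \cite{MDM19}. Exact solutions are known for the cube \cite{Har66}, for grids \cite{BL91}, and for a few other families. General inequalities are due to Marton \cite{Mar86} and Talagrand \cite{Tal95}.

Alon, Boppana and Spencer \cite{ABS98} found the exponential rate of concentration for powers of a finite metric space. They asked whether level sets of the additive functions of largest variance are exactly extremal, and Yancey \cite{Yan17} showed that they need not be. The rate for exponentially small sets is due to Ahlswede and Zhang \cite{AZ99}. Gozlan and L\'eonard \cite{GL07} and Yu \cite{Yu22} obtained rates in Polish spaces, the latter for two measures and general costs. These theorems give the leading order of the logarithm of a probability. We compare the probabilities themselves.

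Our proofs use Marton's coordinatewise coupling and Skorokhod's embedding \cite{Sko65}. The comparison of the martingale of a set with that of a Gaussian half-space by a time change appears, in Gaussian space, in the work of Eldan \cite{Eld15}; see also \cite{BM00}. The convex program in Section~\ref{sec:large} is an entropy-transport problem in the sense of \cite{LMS18}, and is closely related to the rate function in \cite{Yu19}.

\section{Near-Optimality of Half-Spaces}\label{sec:main}

\begin{theorem}[Half-space theorem]\label{thm:main}
Let $\alpha,\beta\in(0,1)$, $\kappa=1-|\alpha-\beta|$ and $L=\log(32n/\kappa)$. Suppose that $P(A)\ge\alpha$, $Q(B)\ge\beta$ and $c(A,B)\ge r\ge0$. Then there are potentials $(F,G)$ and numbers $u,v$ such that
\[
P(F\ge u)\ge\alpha,\qquad Q(G\ge v)\ge\beta,\qquad u+v\ge r-20\sqrt{rL}.
\]
\end{theorem}

If $\alpha$ and $\beta$ lie on the same side of $1/2$, then $L\le\log(64n)$, however close they are to $0$ or $1$. The loss is then $o(r)$ as soon as $r\gg\log n$. It is also below the central limit scale $\sqrt n$ whenever $r\ll n/\log n$.

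For $r\le400L$ the theorem holds with $F=G=0$ and $u=v=0$. In Propositions~\ref{prop:large} and~\ref{prop:small} we therefore assume the hypotheses of Theorem~\ref{thm:main} together with $r>400L$. We use the notation \eqref{eq:par}, so that $\kappa=32n\delta$. By symmetry we may take $\alpha\le\beta$ in their proofs.

\subsection{Large Sets via a Convex Program}\label{sec:large}

Call the problem \emph{regular} if the factors are finite, all $P_i$ and $Q_i$ have full support, and every row and column of each matrix $c_i$ contains a zero. For $\lambda\in(0,1)$ consider the following program over product measures:
\begin{equation}\label{eq:prog}
\text{minimize }\ \lambda D(\mu\|P)+(1-\lambda)D(\nu\|Q)\quad\text{subject to }\ W(\mu,\nu)\le r-3t.
\end{equation}

\begin{proposition}\label{prop:large}
Suppose that the problem is regular and $\alpha+\beta>1+\delta$. For every $\lambda$, the program \eqref{eq:prog} has a unique solution $(\mu,\nu)$. It satisfies $W(\mu,\nu)=r-3t$, and it has optimal potentials $(F,G)$ such that
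\begin{equation}\label{eq:gibbs}
\mu\propto e^{-aF}P,\qquad \nu\propto e^{-a'G}Q\qquad\text{for some }a,a'>0.
\end{equation}
For some $\lambda$ there are $u,v$ with $P(F\ge u)\ge P(A)$, $Q(G\ge v)\ge Q(B)$ and $u+v\ge r-6t$.
\end{proposition}

\begin{proof}
Let $(\mu,\nu)$ be feasible. By Lemma~\ref{lem:conc}, a product of optimal couplings has $c(X,Y)\le r-t$ with probability at least $1-\delta$. On that event $(X,Y)\notin A\times B$. Hence
\begin{equation}\label{eq:excl}
\mu(A)+\nu(B)\le1+\delta.
\end{equation}
In particular, $(P,Q)$ is not feasible.

In the variables $(\mu_i,\nu_i)_{i\le n}$, the objective is continuous and strictly convex, and the feasible set is compact and convex. By regularity it contains pairs $(P,\nu^0)$ and $(\mu^0,Q)$ with $W=0$. So the solution $(\mu^\lambda,\nu^\lambda)$ is unique and continuous in $\lambda$. Comparison with these two pairs shows that $\mu^\lambda\to P$ as $\lambda\to1$ and $\nu^\lambda\to Q$ as $\lambda\to0$.

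The same pairs verify Slater's condition, so the constraint has a Lagrange multiplier $m$. Since $(P,Q)$ is infeasible, $m>0$ and the constraint is tight. By \eqref{eq:kant} and the minimax theorem, the solution is part of a saddle point of
\[
\lambda D(\mu\|P)+(1-\lambda)D(\nu\|Q)+m(\E_\mu F+\E_\nu G).
\]
Maximality in $(F,G)$ says that these potentials are optimal. Minimality in $(\mu,\nu)$ gives \eqref{eq:gibbs}.

As $\lambda\to1$, we have $\mu^\lambda(A)\to P(A)\ge\alpha>\kappa/2$. As $\lambda\to0$, \eqref{eq:excl} gives $\limsup\mu^\lambda(A)\le1+\delta-\beta<3/4$. So we can fix $\lambda$ with $\omega:=\mu(A)\in[\kappa/2,3/4]$, and then $\omega(1-\omega)\ge\kappa/8=4n\delta$. Lemma~\ref{lem:quant} and \eqref{eq:excl} give $u,v$ with $u+v\ge r-5t-2$ and
\[
\mu(F\ge u)\ge\mu(A),\qquad\nu(G\ge v)\ge\nu(B).
\]
By \eqref{eq:gibbs}, there is $z>0$ such that $dP/d\mu\ge z$ on $\{F\ge u\}$ and $dP/d\mu\le z$ elsewhere. Therefore $P(F\ge u)-P(A)\ge z\,[\mu(F\ge u)-\mu(A)]\ge0$. The same argument applies to $Q$.
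\end{proof}

\begin{remark*}
The program \eqref{eq:prog} has $\sum_i(|\cX_i|+|\cY_i|)$ variables and does not involve $A$ or $B$. A single one-parameter family of scores thus competes with all such pairs of sets.
\end{remark*}

\subsection{Small Sets via Brownian Embeddings}\label{sec:small}

When $\alpha+\beta\le1$, a coupling of $P$ and $Q$ need not meet $A\times B$, so we must push the measures toward the sets. Marton's argument conditions on $A$, which spends entropy $\log(1/\alpha)$. This is too much. For $\alpha=\beta=1/2$ in the cube it gives a bound of order $\sqrt n$, although the distance is at most $1$. We spend only the entropy that a Gaussian half-space would require. The next two lemmas show that this amount suffices for every set, and that half-spaces need essentially all of it.

\begin{lemma}\label{lem:steer}
Let $\cX$ be finite, $P(A)>0$ and $s\ge0$. There is a process $(X_i,\tau_i)\in\cX_i\times[0,1]$, $i\le n$, with
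\[
\Pr(X\in A)=\Phi\big(\Phi^{-1}(P(A))+s\big)
\]
and the following property. Let $(\cF_i)$ be its natural filtration and $\mu_i$ the law of $X_i$ given $\cF_{i-1}$. There are $\cF_{i-1}$-measurable distributions $\mu_i'$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:steer}
\sum_i\TV(\mu_i,\mu_i')\le2t\quad\text{and}\quad\sum_iD(\mu_i'\|P_i)\le(1+\theta)\frac{s^2}2.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:dom}
Let $\cX$ be finite, $s\ge0$, and let $\mu$ be a product measure with $D(\mu\|P)\le(1-\theta)s^2/2$. Let $F$ be additive with summands of oscillation at most $1$. If $\mu(F\ge u)\ge\omega+2\delta$ for some $\omega>0$, then
\[
P(F\ge u-3t)\ge\Phi\big(\Phi^{-1}(\omega)-s\big).
\]
\end{lemma}

Both proofs generate the coordinates from one Brownian motion with drift. An exponential clock interrupts any coordinate that takes too long, which makes the estimates uniform over all factors and all $s$. To combine the lemmas, define
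\[
\cW(s_0,s_1)=\max\Big\{W(\mu,\nu):\ \mu,\nu\text{ product},\ D(\mu\|P)\le\tfrac12s_0^2,\ D(\nu\|Q)\le\tfrac12s_1^2\Big\}.
\]

\begin{lemma}\label{lem:thin}
For $s_0,s_1,h\ge0$ and $\gamma\in[0,1]$,
\[
\cW(\sqrt\gamma\,s_0,\sqrt\gamma\,s_1)\ge\gamma\,\cW(s_0,s_1)-2,\qquad \cW(s_0,s_1)\ge\cW(s_0+h,s_1)-h\sqrt n.
\]
\end{lemma}

Lemmas~\ref{lem:steer}--\ref{lem:thin} are proved in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:small}
Suppose that the factors are finite and $\alpha+\beta\le1$. Then the conclusion of Theorem~\ref{thm:main} holds with $u+v\ge r-18t$.
\end{proposition}

\begin{proof}
Let $\omega=\min\{1/2,1-\beta\}$. Then $\alpha\le\omega$, $\beta\le1-\omega$ and $\omega\ge\kappa/2=16n\delta$. Put
\[
s_0=\Phi^{-1}(\omega)-\Phi^{-1}(\alpha)\ge0,\qquad s_1=\Phi^{-1}(1-\omega)-\Phi^{-1}(\beta)\ge0.
\]

\emph{Step 1: from sets to product measures.} Apply Lemma~\ref{lem:steer} to $(P,A)$ with $s=s_0+n^{-1/2}$, and to $(Q,B)$ with $s=s_1$. Denote the objects for the second process by $Y_i,\nu_i,\nu_i'$. Since $\omega\le1/2$, the normal density is at least $\omega/4$ on $[\Phi^{-1}(\omega),\Phi^{-1}(\omega)+1]$. Hence
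\[
\Pr(X\in A)\ge\omega+4\delta,\qquad\Pr(Y\in B)\ge1-\omega.
\]

Run the two processes together. At step $i$, given both pasts, draw $(X_i,Y_i)$ from the optimal coupling of $\mu_i$ and $\nu_i$ of least Euclidean norm. Then draw each time variable from its conditional law given the past and the new output of its own process. Each process keeps its law. By Lemma~\ref{lem:conc}, with probability at least $1-\delta$,
\[
c(X,Y)\le(1+\theta)\sum_iW_i(\mu_i,\nu_i)+t.
\]
Since $\Pr(X\in A,Y\in B)\ge4\delta$, there is an outcome with $(X,Y)\in A\times B$ at which this inequality and both instances of \eqref{eq:steer} hold. At that outcome $\sum W_i(\mu_i,\nu_i)\ge r-2t$, and so $\sum W_i(\mu_i',\nu_i')\ge r-6t$. The product measures $\bigotimes\mu_i'$ and $\bigotimes\nu_i'$ formed at this one outcome show that
\[
\cW\big(\sqrt{1+\theta}\,(s_0+n^{-1/2}),\sqrt{1+\theta}\,s_1\big)\ge r-6t.
\]
Apply the first part of Lemma~\ref{lem:thin} with $\gamma=(1-\theta)/(1+\theta)\ge1-2\theta$, and then the second part. This loses at most $2t+3$, so
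\begin{equation}\label{eq:frozen}
\cW\big(\sqrt{1-\theta}\,s_0,\sqrt{1-\theta}\,s_1\big)\ge r-9t.
\end{equation}

\emph{Step 2: from product measures to half-spaces.} Let $(\mu,\nu)$ attain the maximum in \eqref{eq:frozen}, and let $(F,G)$ be optimal for it. Lemma~\ref{lem:quant} gives $u',v'$ with $u'+v'\ge r-11t-2$, $\mu(F\ge u')\ge\omega+2\delta$ and $\nu(G\ge v')\ge1-\omega+2\delta$. By Lemma~\ref{lem:dom} and the choice of $s_0$ and $s_1$,
\[
P(F\ge u'-3t)\ge\alpha,\qquad Q(G\ge v'-3t)\ge\beta.
\]
The two thresholds sum to at least $r-17t-2\ge r-18t$.
\end{proof}

The proof also shows that Marton's bound becomes two-sided when $\log(1/\alpha)$ is replaced by $\Phi^{-1}(\alpha)^2/2$.

\begin{corollary}
Let the factors be finite and $\alpha,\beta\in(0,1/2]$. Let $\Delta$ be the maximum of $c(A,B)$ subject to $P(A)\ge\alpha$ and $Q(B)\ge\beta$, and let $w=\cW(|\Phi^{-1}(\alpha)|,|\Phi^{-1}(\beta)|)$. Then
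\[
\big|\sqrt\Delta-\sqrt w\big|\le20\sqrt{\log(64n)}.
\]
\end{corollary}

\begin{proof}
Here $\omega=1/2$ and $L\le\log(64n)$. If $\Delta>400L$, then \eqref{eq:frozen} with $r=\Delta$ gives $w\ge\Delta-9\sqrt{\Delta L}$, so $\sqrt w\ge\sqrt\Delta-9\sqrt L$. If $w>400L$, then Lemma~\ref{lem:thin} gives \eqref{eq:frozen} with $r=w$, and Step 2 gives $\sqrt\Delta\ge\sqrt w-18\sqrt L$. If $\Delta$ or $w$ is at most $400L$, the corresponding inequality is trivial.
\end{proof}

\subsection{Polish Spaces and Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $r>400L$. We first treat regular problems, with a loss of at most $18t+2$. Propositions~\ref{prop:large} and~\ref{prop:small} leave only the case $1<\alpha+\beta\le1+\delta$. There we apply Proposition~\ref{prop:small} to $\alpha-\delta/2$ and $\beta-\delta/2$, which have the same $\kappa$. Both numbers lie in $[\kappa/4,1-\kappa/4]$, where $\psi(z)\ge z+4\delta$. By Lemma~\ref{lem:expand}, it suffices to lower each threshold by $1$.

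In general, choose $\zeta\in(0,1)$ so small that $r-\zeta>400L$, $\psi(\alpha-3\zeta)\ge\alpha$ and $\psi(\beta-3\zeta)\ge\beta$. Replace $A$ and $B$ by compact subsets, losing probability at most $\zeta$. By Lemma~\ref{lem:disc} in Appendix~\ref{app:prelim}, pass to finite partitions of the factors in which the images of the two sets are at distance at least $r-\zeta$. Add to every factor one new point, at cost $0$ from all points on the other side. Mix each $P_i$ and $Q_i$ with the uniform distribution, giving the latter weight $\zeta/n$. This changes every probability by at most $\zeta$ and makes the problem regular.

Apply the regular case to $\alpha-2\zeta$, $\beta-2\zeta$ and $r-\zeta$. The resulting potentials define potentials on the original spaces, whose half-spaces have probabilities at least $\alpha-3\zeta$ and $\beta-3\zeta$. Lower each threshold by $1$ and use Lemma~\ref{lem:expand}. The total loss is at most $18t+5\le20t$.
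\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $N$ be sufficiently large, let $m$ be even with $\log N\le m\le N^{1/3}$, and let $n=m+N$. On $\{0,1\}^n$ with the Hamming cost there are product measures $P,Q$, a number $r\in[m/2,m]$, and sets with $P(A),Q(B)\ge1/2$ and $c(A,B)\ge r$, such that all half-spaces with $P(H),Q(H')\ge1/2$ satisfy
\[
c(H,H')\le r-\tfrac1{13}\sqrt{r\log n}.
\]
\end{proposition}

The proof of Proposition~\ref{prop:sharp} is in Appendix~\ref{app:main}.

\section{Very Small Sets via Exponential Tilting}\label{sec:rare}

The parameter $L$ in Theorem~\ref{thm:main} is $O(\log n)$ unless $\kappa$ is superpolynomially small. Up to symmetry, this happens only when $\alpha$ and $1-\beta$ are both that small. This regime includes the one studied in \cite{AZ99}. We do not obtain an exact comparison with loss $O(\sqrt{r\log n})$ there, but we prove the following.

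\begin{theorem}\label{thm:rare}
Under the hypotheses of Theorem~\ref{thm:main}, let $K=300n^4\log\frac e{1-\beta}$. There are potentials $(F,G)$ and numbers $u,v$ such that
\[
P(F\ge u)\ge\alpha/K,\qquad Q(G<v)\le K(1-\beta),\qquad u+v\ge r-6\sqrt r.
\]
\end{theorem}

The proof of Theorem~\ref{thm:rare} is in Appendix~\ref{app:rare}. It attaches a pair of half-spaces to each point of $A$ and shows that a random point works with positive probability.

\section{Optimal Adversarial Risk via Additive Classifiers}\label{sec:risk}

\subsection{A Neyman--Pearson Lemma for $\ell_p$ Adversaries}

Let $P,Q$ be product measures on $\R^n$, $1\le p<\infty$ and $\epsilon>0$. The \emph{$(\epsilon,k)$-adversary} may change up to $k$ coordinates arbitrarily and move the others by at most $\epsilon$ in $\ell_p$ norm.

\begin{theorem}\label{thm:np}
Let $\eta\in(0,1)$, $L=\log(32n/\eta)$, $k\ge441L$ and $e_0,e_1\in(0,1-\eta]$. Suppose that one of the following holds.
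\begin{itemize}
\item[(a)] $P$ and $Q$ are supported in $[0,1]^n$, $k=(2\epsilon)^p$, and some classifier has errors at most $e_0,e_1$ against the $\ell_p$ adversary of radius $\epsilon$.
\item[(b)] Some classifier has errors at most $e_0,e_1$ against the $(\epsilon,k)$-adversary.
\end{itemize}
Then some half-space has errors at most $e_0,e_1$ against the $\ell_p$ adversary of radius $\epsilon'=(1-21\sqrt{L/k})\,\epsilon$.
\end{theorem}

\begin{proof}
Use the costs $c_i(x_i,y_i)=\min\{1,\ k|x_i-y_i|^p/(2\epsilon)^p\}$, and let $A,B$ be the safe sets of the classifier. In case (a), intersect them with $[0,1]^n$, where $c(x,y)=\|x-y\|_p^p$. In case (b), note that $c(x,y)<k$ implies that fewer than $k$ terms equal $1$ and that the other coordinates are within $\ell_p$ distance $2\epsilon$. The adversary can then move both $x$ and $y$ to their midpoint. So $c(A,B)\ge k$ in both cases.

Theorem~\ref{thm:main}, in which $\kappa\ge\eta$, gives potentials with $P(F\ge u)\ge1-e_1$, $Q(G\ge v)\ge1-e_0$ and
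\[
u+v\ge k-20\sqrt{kL}>k(\epsilon'/\epsilon)^p.
\]
Put $\gamma=k/(2\epsilon^p)$, so that $u+v>2\gamma\epsilon'^p$, and define
\[
h_i(z)=\sup_{x\in\R}\big\{f_i(x)-\gamma|x-z|^p\big\}.
\]
This function is bounded and lower semicontinuous. By convexity $c_i(x,y)\le\gamma|x-z|^p+\gamma|z-y|^p$, so $h_i(z)\le-g_i(y)+\gamma|z-y|^p$ for all $y$. Hence $\sum h_i(z_i)\ge u-\gamma\epsilon'^p$ on $\{F\ge u\}^{\oplus\epsilon'}$, and $\sum h_i(z_i)\le-v+\gamma\epsilon'^p$ on $\{G\ge v\}^{\oplus\epsilon'}$. The half-space $\{\sum h_i\ge u-\gamma\epsilon'^p\}$ contains the first set and misses the second.
\end{proof}

\subsection{Weak Features via $2$-Alternating Capacities}

Part (b) of Theorem~\ref{thm:np} applies at every radius, but gives the competing classifier $k$ additional outliers to withstand. These are harmless if no single feature says much about the label. The reason is the $2$-alternating property of set expansions from \cite{PJ22}, combined with the comparison argument of Topkis \cite{Top78}. Say that the features are \emph{$b$-weak} if $e^{a_i}Q_i\le P_i\le e^{a_i+b}Q_i$ for some numbers $a_i$.

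\begin{lemma}\label{lem:outlier}
Let $\cX_i=\cY_i$ be finite, and let $P_i,Q_i$ be $b$-weak with full support. Let $c_i\ge0$ vanish on the diagonal, with no upper bound assumed, and put $\hat c=\sum_i\min\{c_i,1\}$. Let $k,m$ be positive integers. If $c(A,B)\ge k$, there are sets with $\hat c(A',B')\ge k$ and
\[
P(A'^c)+TQ(B'^c)\le(1+1/m)\,e^{mkb}\,\big[P(A^c)+TQ(B^c)\big].
\]
\end{lemma}

The proof of Lemma~\ref{lem:outlier} is in Appendix~\ref{app:risk}.

\begin{theorem}\label{thm:weak}
Let $\eta\in(0,1/4]$, and let $P,Q$ be product measures on $\R^n$ with $b$-weak features, where $b\le\eta^4/(1000\log(32n/\eta))$. For all $1\le p<\infty$, $\epsilon>0$ and $T\ge1$,
\[
\inf_{H\text{ half-space}}R_{(1-\eta)\epsilon}(H)\le(1+5\eta)R^*_\epsilon.
\]
\end{theorem}

\begin{proof}
Let $L=\log(32n/\eta)$, $k=\lceil441L/\eta^2\rceil$ and $m=\lceil1/\eta\rceil$, so that $mkb\le\eta$. Let $A,B$ be the safe sets of a classifier $E$. For the costs $c_i=k|x_i-y_i|^p/(2\epsilon)^p$ we have $c>k$ on $A\times B$.

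Pass to compact subsets, and apply Lemma~\ref{lem:disc} with the same partitions on both sides. Then mix $P_i$ and $Q_i$ with the same small multiple of the uniform distribution. The probability lost in these steps can be made arbitrarily small, and we omit it below. The features remain $b$-weak, because $a_i\le0\le a_i+b$. Lemma~\ref{lem:outlier} now gives sets with $\hat c(A',B')\ge k$ and
\[
J:=P(A'^c)+TQ(B'^c)\le(1+\eta)e^\eta(T+1)R_\epsilon(E).
\]
If $P(A')\le\eta$ or $Q(B')\le\eta$, then $J\ge1-\eta$, while the empty half-space has risk $1/(T+1)$. Otherwise, apply Theorem~\ref{thm:main} to $A',B'$ and $\hat c$. The potentials obtained are also potentials for the cost used in the proof of Theorem~\ref{thm:np}. That proof turns them into half-spaces whose risk at radius $(1-\eta)\epsilon$ exceeds $J/(T+1)$ by arbitrarily little. In both cases the claim follows from $(1+\eta)e^\eta/(1-\eta)\le1+5\eta$.
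\end{proof}

\subsection{Optimality of Huber's Test under Adaptive Contamination}

\begin{theorem}\label{thm:huber}
Let $P=P_1^{\otimes n}$ and $Q=Q_1^{\otimes n}$, where $P_1,Q_1$ have full support on a finite alphabet. Let $L=\log(32n)$, and let $k>200L$ be an integer. Suppose that some test has errors $e_0,e_1\le1/3$ against an adversary who inspects the sample and replaces up to $k$ entries. Then there are $\gamma_0<\gamma_1$ and $z$ such that the test deciding for $P$ when
\[
\sum_{i=1}^n\max\Big\{\gamma_0,\ \min\Big\{\gamma_1,\ \log\frac{P_1(x_i)}{Q_1(x_i)}\Big\}\Big\}\ge z
\]
has errors at most $e_0,e_1$ against an adversary who replaces up to $k'=k-5\sqrt{kL}$ entries.
\end{theorem}

\begin{proof}
With the Hamming cost the problem is regular, and the safe sets are at distance more than $2k$. Apply Proposition~\ref{prop:large} with $r=2k$ and $\alpha=\beta=2/3$. It gives $P(F\ge u)\ge1-e_1$, $Q(G\ge v)\ge1-e_0$ and $u+v\ge2k-6\sqrt{2kL}>2k'$. Since $G\le-F$ and $F$ is $1$-Lipschitz, the test $\{F\ge u-k'\}$ has the stated errors.

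It remains to identify $F$. By uniqueness and symmetry, $\mu_i$ and $\nu_i$ do not depend on $i$, and $\TV(\mu_i,\nu_i)=(r-3t)/n>0$. Normalize $\min f_i=0$. By \eqref{eq:gibbs}, $f_i$ does not depend on $i$ either. Optimality forces equality in
\[
\E_{\mu_i}f_i+\E_{\nu_i}g_i\le\E_{\mu_i}f_i-\E_{\nu_i}f_i\le\TV(\mu_i,\nu_i).
\]
So $g_i=-f_i$, with $f_i=1$ where $\mu_i>\nu_i$ and $f_i=0$ where $\mu_i<\nu_i$. By \eqref{eq:gibbs}, for a constant $\gamma_0$,
\[
\log(\mu_i/\nu_i)=\log(P_1/Q_1)-\gamma_0-(a+a')f_i.
\]
The left side is nonpositive where $f_i<1$ and nonnegative where $f_i>0$. Hence $\gamma_0+(a+a')f_i$ equals $\log(P_1/Q_1)$ clipped to $[\gamma_0,\gamma_0+a+a']$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For product distributions, the search over all sets in the transport formulas for adversarial risk can be restricted to half-spaces, at a lower-order cost in the budget. On finite alphabets, the score for testing is read off from the distributions that solve \eqref{eq:prog}. This is one way in which worst-case distributions produce a robust algorithm, as \cite{PJ22} anticipated.

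Three questions remain. First, we expect that $L$ in Theorem~\ref{thm:main} can be replaced by $O(\log n)$ for all $\alpha$ and $\beta$. Theorem~\ref{thm:rare} proves this only up to the factor $K$. Second, when $r$ is proportional to $n$, our loss exceeds the central limit window by a factor $\sqrt{\log n}$, so we do not recover the limit theorem of \cite{Yu19} in that window. Finally, our arguments use both independence and the restriction to two labels. It would be interesting to know whether scores of finite range play the same role for Markov random fields.

\begin{thebibliography}{99}\small
\bibitem{AZ99} R. Ahlswede and Z. Zhang. Asymptotical isoperimetric problem. \emph{IEEE Information Theory Workshop}, 1999.
\bibitem{ABS98} N. Alon, R. Boppana and J. Spencer. An asymptotic isoperimetric inequality. \emph{Geom. Funct. Anal.} 8, 1998.
\bibitem{BT16} M. Barni and B. Tondi. Source distinguishability under distortion-limited attack: an optimal transport perspective. \emph{IEEE Trans. Inf. Forensics Secur.} 11, 2016.
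\bibitem{BM00} F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 2000.
\bibitem{BCM19} A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\bibitem{BL91} B. Bollob\'as and I. Leader. Compressions and isoperimetric inequalities. \emph{J. Combin. Theory Ser. A} 56, 1991.
\bibitem{Eld15} R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.} 201, 2015.
\bibitem{GL07} N. Gozlan and C. L\'eonard. A large deviation approach to some transportation cost inequalities. \emph{Probab. Theory Related Fields} 139, 2007.
\bibitem{Har66} L. H. Harper. Optimal numberings and isoperimetric problems on graphs. \emph{J. Combin. Theory} 1, 1966.
\bibitem{Hub65} P. J. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1965.
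\bibitem{HS73} P. J. Huber and V. Strassen. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.} 1, 1973.
\bibitem{LMS18} M. Liero, A. Mielke and G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211, 2018.
\bibitem{MDM19} S. Mahloujifar, D. I. Diochnos and M. Mahmoody. The curse of concentration in robust learning. \emph{AAAI}, 2019.
\bibitem{Mar86} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory} 32, 1986.
\bibitem{MV08} J. Matou\v sek and J. Vondr\'ak. \emph{The Probabilistic Method}. Lecture notes, Charles University, 2008.
\bibitem{PJ21} M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. \emph{IEEE Trans. Inf. Theory} 67, 2021.
\bibitem{PJ22} M. S. Pydi and V. Jog. The many faces of adversarial risk. arXiv:2201.08956, 2022.
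\bibitem{Sko65} A. V. Skorokhod. \emph{Studies in the Theory of Random Processes}. Addison-Wesley, 1965.
\bibitem{Tal95} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\bibitem{Top78} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 1978.
\bibitem{VPJ26} S. Vallinayagam, A. Pensia and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.
\bibitem{Vil03} C. Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem{Yan17} M. P. Yancey. Probabilistic and geometrical applications to graph theory. arXiv:1705.09725, 2017.
\bibitem{Yu19} L. Yu. Asymptotics for Strassen's optimal transport problem. arXiv:1912.02051, 2019.
\bibitem{Yu22} L. Yu. Exact exponents for concentration and isoperimetry in product Polish spaces. arXiv:2205.07596, 2022.
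\end{thebibliography}

\appendix

\section{Preliminary Lemmas}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Let $z=\mu(F\ge u)$ and $X\sim\mu$, and obtain $X^{(i)}$ by resampling coordinate $i$. The Efron--Stein inequality for the indicator of $\{F\ge u\}$ gives
\[
z(1-z)\le\sum_i\Pr\big(F(X)<u\le F(X^{(i)})\big)\le n\,\mu(u-1\le F<u).
\]
Also $\psi'(z)=1+(1-2z)/n\in(0,2)$ for $0<z<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For $U\in[0,1]$ we have $e^{\pm\theta U}\le1+(\pm\theta+\theta^2)U$. Conditioning successively shows that $\exp(\pm\theta\sum U_i-(\pm\theta+\theta^2)m)$ has expectation at most $1$. Apply Markov's inequality at level $e^{\theta t}=1/\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
Let $w=(1-\theta)W(\mu,\nu)-t$. By Lemma~\ref{lem:conc}, a product of optimal couplings has $F(X)+G(Y)=c(X,Y)\ge w$ with probability at least $1-\delta$. Choose $u_0$ with $\mu(F\ge u_0)\ge\omega$ and $\mu(F\le u_0)\ge1-\omega$. Then $\nu(G\ge w-u_0)\ge1-\omega-\delta$. Take $u=u_0-1$ and $v=w-u_0-1$. By Lemma~\ref{lem:expand}, the two probabilities are at least $\psi(\omega)\ge\omega+4\delta$ and $\psi(1-\omega)-2\delta\ge1-\omega+2\delta$.
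\end{proof}

Given finite Borel partitions of the factors, let $\bar c_i$ be the infimum of $c_i$ over each pair of cells, and let $\bar c=\sum\bar c_i$. Since $\bar c_i\le c_i$, potentials for $\bar c$ on the cells are potentials for $c$.

\begin{lemma}\label{lem:disc}
Let the $c_i\ge0$ be lower semicontinuous, and let $A,B$ be compact with $c>r'$ on $A\times B$. Then there are finite Borel partitions such that $\bar c(A,B)\ge r'$. The same holds for all finer partitions.
\end{lemma}

\begin{proof}
For each $j\ge1$, choose partitions in which every cell meeting a coordinate projection of $A$ or $B$ has diameter at most $1/j$. Suppose that $\bar c(A,B)<r'$ for every $j$. Then there are points $(x^j,y^j)$ with $c(x^j,y^j)<r'$ whose distance to $A\times B$ tends to $0$. A subsequence converges to a point of $A\times B$, where $c\le r'$ by lower semicontinuity. This is a contradiction. Refining a partition can only increase $\bar c$.
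\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

We use Skorokhod's embedding in the following form. Let $h$ be a function on the finite set $\cX_i$ with $P_i$-mean $m$. The distributions under which $h$ has mean $m$ form a polytope. Each vertex is either a point mass, or is supported on two points with $h(x^-)<m<h(x^+)$. Fix a representation of $P_i$ as a mixture of vertices.

To \emph{sample $(P_i,h)$ along} a continuous process $M$ started at $m$, choose a vertex from this mixture with fresh randomness. If it is a point mass, output that point at once. Otherwise run $M$ until it reaches $h(x^-)$ or $h(x^+)$, and output the corresponding point. If $M$ is a martingale that reaches one of these values almost surely, the output has law $P_i$ by optional stopping.

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
If $P(A)=1$, take $X\sim P$. Otherwise let $Z$ be a Brownian motion on $[0,1]$, possibly with a bounded drift, started at $\Phi^{-1}(P(A))$. Put
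\[
M_\tau=\Phi\big(Z_\tau/\sqrt{1-\tau}\big)\ \text{ for }\tau<1,\qquad M_1=\mathbf 1\{Z_1>0\}.
\]
This process is almost surely continuous, and it is a martingale when there is no drift. Let $a_i(x_1,\dots,x_i)$ be the probability of the section of $A$ at $(x_1,\dots,x_i)$ under the remaining factors of $P$.

Set $\tau_0=0$. At step $i$, sample $(P_i,a_i(X_1,\dots,X_{i-1},\cdot))$ along $M$ from time $\tau_{i-1}$. Call the output $X_i$ and the final time $\tau_i$. The step ends by time $1$, because $M_1\in\{0,1\}$. By induction $M_{\tau_i}=a_i(X_1,\dots,X_i)$. Since $0<M_\tau<1$ for $\tau<1$, it follows that $\tau_n=1$ and that $X\in A$ exactly when $Z_1>0$. We run this construction with drift $s$, which gives the stated value of $\Pr(X\in A)$.

If $\tau_{i-1}<1$, the past $\cF_{i-1}$ determines $Z_{\tau_{i-1}}$, and if $\tau_{i-1}=1$, step $i$ takes no time. So by the strong Markov property we may restart step $i$ from this state with a different drift. With no drift its output has law $P_i$. Let $\mu_i'$ be the law of its output when the drift $s$ is switched off after an independent exponential time $\xi$ of rate $t$.

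Write $\sigma_i=\tau_i-\tau_{i-1}$ for the duration of the original step, and put
\[
\rho_i=\Pr(\xi<\sigma_i\mid\cF_{i-1})=\E[1-e^{-t\sigma_i}\mid\cF_{i-1}].
\]
The original and modified steps can be coupled to agree up to time $\xi$, so $\TV(\mu_i,\mu_i')\le\rho_i$. The modified step has drift for a time $\sigma_i\wedge\xi$. Girsanov's theorem and the data processing inequality give
\[
D(\mu_i'\|P_i)\le\frac{s^2}2\,\E[\sigma_i\wedge\xi\mid\cF_{i-1}]=\frac{s^2}{2}\cdot\frac{\rho_i}t.
\]
Finally, $\E[e^{\rho_i-t\sigma_i}\mid\cF_{i-1}]=e^{\rho_i}(1-\rho_i)\le1$ and $\sum\sigma_i=1$. Hence $\E e^{\sum\rho_i}\le e^t$. So $\sum\rho_i\le t+L=(1+\theta)t$ with probability at least $1-\delta$, and \eqref{eq:steer} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
If $s=0$, then $\mu=P$ and the claim is clear. Let $s>0$ and $h_i=d\mu_i/dP_i$.

\emph{An uninterrupted run.} For each $i$, take an independent Brownian motion $Z$ started at $0$ with drift $s$, and sample $(P_i,h_i)$ along $M_\tau=\exp(sZ_\tau-s^2\tau/2)$. Call the output $X_i$ and the duration $\sigma_i$. Here $\log M$ has drift $s^2/2$, and $1/M$ is a martingale. Given a vertex with values $h^-<1<h^+$, the process therefore stops at $h^+$ with probability
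\[
h^+\,\frac{1-h^-}{h^+-h^-}.
\]
This includes the case $h^-=0$, where the probability is $1$. Thus the drift multiplies the weight of each point by $h_i$, and $X\sim\mu$. By Wald's identity,
\[
\frac{s^2}2\,\E\sigma_i=\E\log h_i(X_i)=D(\mu_i\|P_i),\qquad\text{so}\qquad\sum_i\E\sigma_i\le1-\theta.
\]

\emph{An interrupted run.} Let $\xi_i$ be independent exponential times of rate $t$. Perform the steps in order, but stop step $i$ early if it has lasted for time $\xi_i$, or if the total running time has reached $1$. At the stopping value $M$, output $\tilde X_i=x^+$ with probability $(M-h^-)/(h^+-h^-)$, and $x^-$ otherwise. Point masses are output as before.

This procedure makes sense for any drift. By the strong Markov property, it can be performed on successive increments of one Brownian motion on $[0,1]$, using auxiliary randomness that does not depend on the drift. With no drift, optional stopping shows that $\tilde X_i$ has law $P_i$ given the past. So in that case $\tilde X\sim P$.

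\emph{Comparison under drift $s$.} We have
\[
\E\big[e^{t(\sigma_i\wedge\xi_i)}\mid\sigma_i\big]=1+\int_0^{\sigma_i}te^{t\tau}\Pr(\xi_i>\tau)\,d\tau=1+t\sigma_i.
\]
By independence, $\Pr(\sum_i\sigma_i\wedge\xi_i\ge1)\le e^{-t}e^{t(1-\theta)}=\delta$. Also $\sum_i\Pr(\xi_i<\sigma_i)\le t\sum_i\E\sigma_i\le t$. By Lemma~\ref{lem:conc}, more than $3t$ indices have $\xi_i<\sigma_i$ with probability at most $\delta$. Outside these two events, $\tilde X$ and $X$ differ in at most $3t$ coordinates.

So the event $\{F(\tilde X)\ge u-3t\}$ has probability at least $\omega$ under drift $s$. The likelihood ratio of drift $s$ to drift $0$ on $[0,1]$ is $e^{sZ_1-s^2/2}$. By the Neyman--Pearson lemma, the event has probability at least $\Phi(\Phi^{-1}(\omega)-s)$ under drift $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $(\mu,\nu)$ attain $\cW(s_0,s_1)$. Maximize $\sum z_iW_i(\mu_i,\nu_i)$ over $z\in[0,1]^n$ subject to
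\[
\sum z_iD(\mu_i\|P_i)\le\gamma s_0^2/2,\qquad\sum z_iD(\nu_i\|Q_i)\le\gamma s_1^2/2.
\]
The point $z\equiv\gamma$ is feasible, and an optimal vertex has at most two fractional entries. Keep $(\mu_i,\nu_i)$ where $z_i=1$, and use $(P_i,Q_i)$ elsewhere. Since $0\le W_i\le1$, this proves the first inequality.

For the second, let $h>0$ and let $(\mu,\nu)$ attain $\cW(s_0+h,s_1)$. Replace $\mu_i$ by $z\mu_i+(1-z)P_i$, where $z=s_0^2/(s_0+h)^2$. By convexity the relative entropy is now at most $s_0^2/2$. By the Pinsker and Cauchy--Schwarz inequalities, $W$ changes by at most
\[
(1-z)\sum_i\TV(\mu_i,P_i)\le\frac{2h}{s_0+h}\cdot\frac{(s_0+h)\sqrt n}2=h\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write points as $(x',x)\in\{0,1\}^m\times\{0,1\}^N$, and let $|\cdot|$ count ones. Let $P$ be uniform, and let $Q$ be uniform on $\{x'=0\}$. Put $s=\lfloor\sqrt{m\log N}/12\rfloor$, $r=m/2+s$, and
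\[
A=\{|x'|\ge r\text{ or }|x|\ge N/2+r\},\qquad B=\{x'=0,\ |x|\le N/2\}.
\]
Then $c(A,B)\ge r$ and $Q(B)\ge1/2$. For even $m$ and integers $0\le s\le m/8$, one has $P(|x'|\ge m/2+s)\ge e^{-16s^2/m}/15$ \cite[Proposition 7.3.2]{MV08}. Each value of $|x|$ has probability at most $N^{-1/2}$. So for large $N$,
\[
P(A^c)\le\big(1-N^{-1/9}/15\big)\big(1/2+N^{-1/6}\big)\le1/2.
\]

Now let $H=\{F\ge u\}$ satisfy $P(H)\ge1/2$. Flipping all bits changes the sign of $F-\E_PF$. If $u>\E_PF$, then $H$ and its flip are disjoint, so they cover the cube. It follows in all cases that $H\supseteq\{F\ge\E_PF\}$.

Choose $x'$ with $|x'|=m/2$ at which the first $m$ summands of $F$ add up to at least their mean. Of any string of weight $m/2$ and its flip, one will do. The section of $H$ at $x'$ then contains at least half of $\{0,1\}^N$, and so does the section of $H'$ at $0$. Since the cube is connected, these sections are within distance $1$. Hence $c(H,H')\le m/2+1=r-s+1$. As $r\le7m/12$, we have $s-1\ge\sqrt{r\log n}/13$ for large $N$.
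\end{proof}

\section{Proof from Section~\ref{sec:rare}}\label{app:rare}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
For $r\le36$ take $F=G=0$ and $u=v=0$. Let $r>36$ and $\bar\beta=1-\beta$. For finite factors we prove the theorem with $270$ in place of $300$, and with $u+v=r-5\sqrt r-2$. Compact approximation and Lemma~\ref{lem:disc} then give the general case.

\emph{Construction.} Let $X\sim P(\cdot\mid A)$, and let $\mu_i$ be the law of $X_i$ given $X_1,\dots,X_{i-1}$. For $\lambda\ge0$, let $\nu_i$ minimize $D(\nu_i\|Q_i)+\lambda W_i(\mu_i,\nu_i)$. By the minimax theorem, as in Proposition~\ref{prop:large}, there are optimal potentials $(f_i,g_i)$ for $(\mu_i,\nu_i)$ with $\nu_i\propto e^{-\lambda g_i}Q_i$. Let $\pi_i$ be an optimal coupling. We choose these objects as functions of $\lambda$ and $X_1,\dots,X_{i-1}$.

Let $\Lambda=\lceil\log(e/\bar\beta)\rceil$ and $J=n^2\Lambda$. For $0\le j\le J$, \emph{scheme $j$} uses $\lambda=\frac1n\lfloor(j+i-1)/n\rfloor$ in coordinate $i$. These values are within $1/n$ of $\lambda_j=j/n^2$, and consecutive schemes differ in one coordinate. Let $(F_j,G_j)$ be the resulting potentials. They depend on $X$, and are held fixed whenever we integrate them under $P$ or $Q$.

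Given $X$, draw $Y_i^j$ from $\pi_i(\cdot\mid X_i)$, independently over $i$. Then $F_j(X)+G_j(Y^j)=c(X,Y^j)$. The conditional means $m_j=\E[c(X,Y^j)\mid X]$ satisfy $|m_{j+1}-m_j|\le1$. Let $j^*$ be the first $j$ with $m_j\le r-2\sqrt r$, or $J$ if there is none. Put
\[
v_j=r-5\sqrt r-F_j(X),\qquad q_j=Q(G_j<v_j).
\]

\emph{The bound under $Q$.} Let $S_j=\prod_iQ_i(Y_i^j)/\nu_i(Y_i^j)$. Given the earlier pairs, $(X_i,Y^j_i)$ has law $\pi_i$. After weighting by $S_j$, its second marginal is $Q_i$. Hence $\E[S_j\mathbf 1\{Y^j\in C\}]=Q(C)$ for every set $C$. For fixed $g_i$, the function $\lambda\mapsto\lambda g_i(y)+\log\E_{Q_i}e^{-\lambda g_i}$ is $1$-Lipschitz. Together with Markov's inequality, this gives
\begin{equation}\label{eq:S}
S_j\ge e^{-1}e^{\lambda_jG_j(Y^j)}\,\E_Qe^{-\lambda_jG_j}\ge q_j\exp\big(\lambda_j(c(X,Y^j)-r+5\sqrt r)-1\big).
\end{equation}

Fix $X$ and let $j=j^*$. The conditional variance of $c(X,Y^j)$ is at most $m_j$. So $|c(X,Y^j)-m_j|\le2\sqrt{m_j}$ with conditional probability at least $3/4$. On this event the following hold.
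\begin{itemize}
\item If $j<J$, then $c(X,Y^j)<r$, so $Y^j\notin B$.
\item If $j>0$, then $m_j>r-2\sqrt r-1$, so $c(X,Y^j)\ge r-4\sqrt r-1$. Now \eqref{eq:S} gives $S_j\ge e^{\lambda_j-1}q_j$. This also holds for $j=0$, since $S_0=1$.
\end{itemize}
For $j<J$ we conclude that $\E[q_j\mathbf 1\{j^*=j\}]\le\frac{4e}3Q(B^c)\le4\bar\beta$. For $j=J$ we use $\E S_J=1$ to get the bound $\frac43e^{1-\Lambda}\le4\bar\beta$. Thus
\begin{equation}\label{eq:Qside}
\E q_{j^*}\le4(J+1)\bar\beta.
\end{equation}

\emph{The bound under $P$.} For $a\ge0$ let $M_{j,a}=e^{aF_j(X)}/\E_Pe^{aF_j}$. Since $f_i$ depends only on the earlier coordinates, the products $\prod_iP_i(x_i)e^{af_i(x_i)}/\E_{P_i}e^{af_i}$ sum to at most $1$ over $x\in A$. So $\E M_{j,a}\le1/\alpha$, and
\begin{equation}\label{eq:Pside}
\E\sum_{j=0}^J\ \sum_{a\in\{0,1/n,2/n,\dots\}}e^{-a}M_{j,a}\le\frac{(J+1)(n+1)}\alpha.
\end{equation}

By Markov's inequality, fix $X$ at which the random variables in \eqref{eq:Qside} and \eqref{eq:Pside} are at most three times these bounds. Let $(F,G,v)=(F_{j^*},G_{j^*},v_{j^*})$ and $u_0=F(X)-1$. Then $Q(G<v)\le12(J+1)\bar\beta$. Since $\log M_{j,a}$ is $n$-Lipschitz in $a$, for every real $a\ge0$ we have
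\[
e^{-au_0}\,\E_Pe^{aF}\ge\alpha':=\frac{\alpha}{3e(J+1)(n+1)}.
\]

We claim that $P(F\ge u_0-1)\ge\alpha'/(4n)$. This is clear if $P(F\ge u_0)\ge1/2$. Otherwise, since $P(F>u_0)>0$, there is $a>0$ such that $P_a\propto e^{aF}P$ satisfies $P_a(F\ge u_0)=1/2$. By Lemma~\ref{lem:expand}, $P_a(u_0-1\le F<u_0)\ge1/(4n)$. On this set $dP/dP_a\ge\alpha'$, which proves the claim.

Take $u=u_0-1$. Then $u+v=r-5\sqrt r-2$, and both factors lost are at most $12en(n+1)(J+1)\le270n^4\log(e/\bar\beta)$.
\end{proof}

\section{Proof from Section~\ref{sec:risk}}\label{app:risk}

\begin{proof}[Proof of Lemma~\ref{lem:outlier}]
Let $N(E)=\{y:c(x,y)<k\text{ for some }x\in E\}$ and $V(E)=TQ(N(E))$. We have $N(E\cup E')=N(E)\cup N(E')$ and $N(E\cap E')\subseteq N(E)\cap N(E')$. So, as in \cite{PJ22},
\[
V(E\cup E')+V(E\cap E')\le V(E)+V(E').
\]
For a finite measure $\rho$, the minimizers of $\rho(E^c)+V(E)$ are therefore closed under unions. Let $E[\rho]$ be the largest one.

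\emph{Monotonicity.} Let $\rho\le\rho'$, $E=E[\rho]$ and $E'=E[\rho']$. Comparing $E$ with $E\cap E'$ gives
\[
V(E\cup E')-V(E')\le V(E)-V(E\cap E')\le\rho(E\setminus E')\le\rho'(E\setminus E').
\]
So $E\cup E'$ is a minimizer for $\rho'$, and $E\subseteq E'$.

\emph{Changing one coordinate.} Fix $i$, and let $P'$ be $P$ with its $i$th factor replaced by $Q_i$. Let $\rho$ be a positive multiple of $P'$. Because $c_i$ vanishes on the diagonal, the objective of $E$ is at least the $Q_i$-average of the objectives of its sections in the other $n-1$ coordinates. Equality holds when $E$ does not depend on $x_i$. As $Q_i$ has full support, every section of a minimizer is a minimizer, and $E[\rho]$ does not depend on $x_i$.

Write $E_\tau=E[e^{-\tau}P]$. By monotonicity,
\[
E_{\tau+b}\subseteq E[e^{a_i-\tau}P']\subseteq E_\tau.
\]
Thus changing any one coordinate of a point of $E_{\tau+b}$ gives a point of $E_\tau$.

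\emph{Choice of the sets.} Let $x\in E_{\tau+kb}$ and $\hat c(x,y)<k$. Replace $x_i$ by $y_i$ in the fewer than $k$ coordinates where $c_i(x_i,y_i)\ge1$. This gives $x'\in E_\tau$ with $c(x',y)<k$. So for every $\tau$, the sets $A'=E_{\tau+kb}$ and $B'=N(E_\tau)^c$ satisfy $\hat c(A',B')\ge k$.

Let $J=P(A^c)+TQ(B^c)$. Since $N(A)\subseteq B^c$, comparing $E_\tau$ with $A$ gives, for $0\le\tau\le mkb$,
\[
P(E_\tau^c)+V(E_\tau)\le P(E_\tau^c)+e^\tau V(E_\tau)\le P(A^c)+e^\tau V(A)\le e^{mkb}J.
\]
The differences $P(E_{\tau+kb}^c)-P(E_\tau^c)$ for $\tau=0,kb,\dots,(m-1)kb$ therefore sum to at most $e^{mkb}J$. Choose $\tau$ with difference at most $e^{mkb}J/m$. Then $P(A'^c)+TQ(B'^c)\le(1+1/m)e^{mkb}J$.
\end{proof}

\end{document}
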